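# Stability under one step of delay variation is EXPSPACE-complete for a fixed discrete-time system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summation inequalities give stability conditions for $x(k+1)=Ax(k)+A_dx(k-h(k))$, $h_1\le h(k)\le h_2$, in which the number of decision variables does not depend on the delay. We show that exactness at this cost is impossible in general. There is one rational pair $(A,A_d)$, of large but fixed order and nonexpansive in the maximum norm, for which deciding asymptotic stability from the delay bounds in binary is EXPSPACE-complete, already on the intervals $[h,h+1]$. For this pair no algorithm works in memory $O(h^\alpha)$ with $\alpha<1$, although polylogarithmic memory suffices for a constant delay. Every exact linear or bilinear matrix inequality criterion for it that can be generated in small work space needs $h^c$ decision variables, for some $c>0$ and infinitely many $h$. These bounds are unconditional. For a second fixed pair, conservatism $\varepsilon$ cannot be reached in time polynomial in $h$ and $1/\varepsilon$ unless EXP = NEXP.

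## I. Introduction

Delays in digital control loops are usually known only to lie in an interval. The basic model is

$$x(k+1)=Ax(k)+A_dx(k-h(k)),\qquad h_1\le h(k)\le h_2, \tag{1}$$

with $x(k)\in\mathbb R^n$. For given matrices, one wants to find the intervals $[h_1,h_2]$ on which (1) is asymptotically stable.

The usual approach combines a Lyapunov–Krasovskii functional with a summation inequality to obtain linear matrix inequalities (LMIs). Hien and Trinh [1] sharpened the Wirtinger-type inequalities of [2], [3] and obtained a condition with $20n^2+5n$ decision variables. Multiple summation inequalities [4] and matrix-separation inequalities [5], [6] followed; the condition of [6] has $187n^2+16n$ variables. These conditions are only sufficient, but their size is independent of the delay. Alternatively, (1) can be lifted without loss to a switched system of order $n(h_2+1)$ [7]. The question behind this line of work is whether the conservatism can be removed without paying for the lifting.

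Known hardness results do not answer it. Stability of switched systems is NP-hard [8] and boundedness is undecidable [9]. Jungers, D'Innocenzo and Di Benedetto [10] transferred both facts to loops with switching delays and delay-dependent gains. In these results the matrices are the input. They leave open that each individual system has an exact test whose cost is polynomial in $\log h_2$.

In this paper the matrices are fixed and the delay bounds are the only input. For two specially constructed systems we prove the following.

- For the first, stability on $[h,h+1]$ is EXPSPACE-complete and requires almost as much memory as the lifted state has coordinates (Theorem 1). Exact LMI criteria generated in small work space need a power of $h$ decision variables (Corollary 1), whether or not they come from a functional.
- For the second, the problem is coNEXP-hard even when the stable cases have a margin that is inverse polynomial in $h$ (Theorem 2). Unless EXP = NEXP, no method reaches conservatism $\varepsilon$ in time polynomial in $h$ and $1/\varepsilon$ (Corollary 2).

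The idea of fixing local rules and placing the input in a size parameter is due to Gottesman and Irani [11]. Jeandel and Vanier [12] related periods of tilings to space complexity. Lemma 2 below adapts these ideas. The new step is Lemma 4, in which a linear system checks an arbitrary local rule on its own delay sequence.

Section II fixes notation and proves an upper bound. Section III contains the construction. Section IV derives the complexity results and gives two examples.

## II. Preliminaries

**Notations:** $\|\cdot\|$ is the maximum norm or its induced matrix norm. The history $x_k=(x(k),\dots,x(k-h_2))$ satisfies $x_{k+1}=\mathcal A_{h(k)}x_k$, where the $\mathcal A_h$ are the lifted matrices. A pair $(A,A_d)$ is *nonexpansive* if $\|[A\ \ A_d]\|\le1$. Then $\|\mathcal A_h\|\le1$, so $\|x_k\|$ never increases.

We call (1) *stable on* $[h_1,h_2]$ if every solution tends to zero for every integer delay sequence in this interval. The *half-life* $T(h_1,h_2)$ is the least $t$ such that $\|x_t\|\le\|x_0\|/2$ for all these solutions, or $\infty$ if there is none. Delay bounds are positive integers written in binary. Hardness refers to polynomial-time many-one reductions. The letter $C$ denotes constants independent of the delay bounds.

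EXP, NEXP and EXPSPACE are the classes of problems solvable in deterministic time, nondeterministic time and space $2^{\ell^{O(1)}}$, respectively, on inputs of length $\ell$. We use three standard facts.

- **(F1)** For space-constructible $s(\ell)\ge\ell$, the class $\mathrm{NSPACE}(s)$ is closed under complement and contained in $\mathrm{DSPACE}(s^2)$. Also, $\mathrm{NSPACE}(2^\ell/\ell)\ne\mathrm{NSPACE}(2^\ell)$ [14], [15].
- **(F2)** Uniform parallel time $t$, with at most $2^{t^{O(1)}}$ processors, can be simulated in space $t^{O(1)}$ [14], [16]. The characteristic polynomial of a matrix of order $m$ over a commutative ring can be computed by uniform arithmetic circuits of size $m^{O(1)}$ and depth $O(\log^2m)$ [17].
- **(F3)** Solvability of $m$ polynomial inequalities of degree at most $d$ in $\nu$ real unknowns, with $b$-bit integer coefficients, can be decided in parallel time $(\nu\log(mdb))^{O(1)}$ with $b^2(md)^{O(\nu)}$ processors [18].

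The next lemma uses a classical argument for polytope norms; compare [13].

**Lemma 1.** For a fixed nonexpansive rational pair, stability on $[h_1,h_2]$ can be decided in nondeterministic space $O(h_2)$.

*Proof.* Put $m=n(h_2+1)$. For $\|z\|\le1$, let $\operatorname{sat}(z)$ be $z$ with every entry of modulus less than one replaced by zero. An entry of $\mathcal A_hz$ equals $\sigma=\pm1$ exactly when its row has absolute sum one and each entry of $z$ used by that row equals $\sigma$ times the sign of its coefficient. Hence
$$\operatorname{sat}(\mathcal A_hz)=\operatorname{sat}(\mathcal A_h\operatorname{sat}(z)).$$

Consider the graph on $\{-1,0,1\}^m\setminus\{0\}$ with arcs $z\to\operatorname{sat}(\mathcal A_hz)$. A cycle gives a solution with $\|x_k\|=1$ for all $k$. If there is no cycle, each of the finitely many products of $3^m$ lifted matrices maps the closed unit ball into the open one, so (1) is stable. A cycle can be guessed in space $O(m)$, and (F1) finishes the proof. ∎

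**Remark 1.** For a constant delay $h$ and any fixed rational pair, space $(\log h)^{O(1)}$ suffices. One solves $\mathcal A_h^TX\mathcal A_h-X=-I$ by Cramer's rule and tests the leading minors of $X$, using (F2). If the equation is singular, the system is not stable.

## III. Encoding computations in a time-varying delay

A *rule* is a set $\mathcal R\subset\Sigma^3$, where $\Sigma$ is a finite alphabet. Given $N\ge1$, a sequence $z:\mathbb Z\to\Sigma$ *obeys* the rule at $i$ if $(z_i,z_{i-1},z_{i-N})\in\mathcal R$. Let $L(N)$ be the supremum of the lengths of the intervals on which some sequence obeys it. By compactness, $L(N)=\infty$ if and only if some sequence obeys it everywhere.

**Lemma 2.** Let $\mathcal M$ be a nondeterministic one-tape Turing machine, and let $\tau(d)=2^d$ or $\tau(d)=d^2$. Let $S$ be the set of $d$ such that $\mathcal M$, confined to a blank tape of $d$ cells with flagged ends, can accept in fewer than $\tau(d)$ steps. There is a rule such that

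- $L(N)=\infty$ if $N\in S$;
- $L(N)\le6N\tau(N)$ if no divisor of $N$ belongs to $S$.

*Proof.* Let the machine idle after accepting. Each letter carries a mark bit, a colour bit, a token bit, clock digits and a cell of a machine configuration. A *block* runs from a marked position to the position before the next mark. We impose five conditions.

1. Position $i$ is marked if and only if $i-N$ is. Thus a block $I$ has a *successor* $I+N$.
2. The colour at $i$ differs from the colour at $i-N$. It equals the colour at $i-1$ unless $i$ is marked.
3. Each block has exactly one token. In the successor, the token has advanced cyclically by one cell.
4. If $i$ is marked, then $i$ has a token if and only if $i-1$ has one.
5. A block of length $d$ holds a configuration and a clock value modulo $\tau(d)$. The clock increases by one in the successor. At clock value $0$ the configuration is the initial one. At other values it follows from that of the predecessor by one step. At value $\tau(d)-1$ it is accepting.

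The clock is a binary counter if $\tau(d)=2^d$. If $\tau(d)=d^2$, it consists of two further tokens whose positions are digits in base $d$. A finite automaton can check conditions 3 and 5 by reading the pairs $(z_i,z_{i-N})$ across a block. We store its state in the letters, restart it at each mark, and require acceptance just before each mark. The five conditions then form a rule.

If $N\in S$, mark the multiples of $N$, alternate the colours of the blocks, advance tokens and clocks, and repeat an accepting computation. Condition 4 holds because the right neighbour of each block is its successor. So $L(N)=\infty$.

Conversely, suppose the rule is obeyed on an interval of length $6N\tau(N)$. By condition 2, one of its first $N$ positions, say $i$, is marked. So is $i+N$.

Take adjacent blocks $I,I'$ in $[i,i+N)$, of lengths $d,d'$, and let $0\le t<2N$. The token of $I+tN$ is in the last cell for $t$ in one residue class modulo $d$. The token of $I'+tN$ is in the first cell for $t$ in one residue class modulo $d'$. By condition 4 these two sets of $t$ coincide. Each has at least two elements, so $d=d'$.

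All blocks therefore have one length $d$, which divides $N$. Among $2\tau(d)$ successive blocks $I+tN$ there is a full clock cycle, and it is an accepting computation. Hence $d\in S$. ∎

We next put rules in a form that a delay system can read. Let $b_1,\dots,b_V:\mathbb Z\to\{0,1\}$. A *staircase clause* is given by indices $v_1,\dots,v_q$ and integers $1\le c_1<\dots<c_q$. At the *anchor* $i$ it concerns the bits

$$b_{v_j}\big(i-c_j-(j-1)N\big),\qquad j=1,\dots,q. \tag{2}$$

A *positive* clause requires at least one of them to be $1$. A *negative* clause requires at least one of them to be $0$.

**Lemma 3.** For each rule there is a finite set of staircase clauses, independent of $N$, with the following properties. If $L(N)=\infty$, the clauses can be satisfied at all anchors. If they hold at $L+CN$ consecutive anchors, then a fixed subset of the $b_v$ encodes, letter by letter, a sequence obeying the rule on an interval of length $L$.

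*Proof.* Write the letters in binary. The rule becomes a conjunction of ordinary clauses in bits at the positions $i$, $i-1$ and $i-N$. Add two variables forced to be constantly $0$ and $1$ by clauses of length one.

Let $c\ge m\ge1$, and let $b'$ be a new variable. The identity $b'(i-mN-c)=1-b(i)$ is expressed by one positive and one negative clause, each with offsets $1,\dots,m,c+1$ and anchor $i+1$. Their first variable is $b$ and their last is $b'$. The others are the constant $0$ in the positive clause and the constant $1$ in the negative clause. Doing this once or twice gives a copy of either $b$ or $1-b$, shifted by $mN+c$, for any $c\ge m\ge2$.

Given an ordinary clause at $i$, copy its $j$th literal to the position $i-(j+2)N-(j+3)$. This shift is available from each of the three original positions. The copies form a positive staircase clause with $c_j=j$ and anchor $i-3N-3$.

All new variables are determined by the old ones, so every solution of the rule extends to them. Conversely, the rule at $i$ follows from staircase clauses anchored within distance $CN$ of $i$. ∎

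**Lemma 4.** For each rule and each integer $K\ge1$ there are a nonexpansive rational pair $(A,A_d)$ and an integer $P$ such that, for all $N,h\ge1$:

- **(a)** If $L(N)=\infty$, then (1) is not stable on $[PN,PN+1]$.
- **(b)** If $L(N)<\infty$, then (1) is stable on $[PN,PN+K]$, and $T(PN,PN+1)\le C(L(N)+N)^5$.
- **(c)** If $P\nmid h$, then (1) is stable on $[h,h+1]$.

*Proof.* **Step 1: probes.** A *probe* $w$ consists of a sign $\epsilon_w$ and positive integers $a_1<\dots<a_q\le a_{q+1}$, where $q\ge0$. Started at time $k$, it reads the delay at the times
$$k_j=k-a_j-\sum_{l<j}h(k_l),\qquad j=1,\dots,q,$$
and ends at $w(k)=k-a_{q+1}-\sum_{l\le q}h(k_l)$. Given $M$ probes, consider the scalar equation

$$r(k)=\frac1M\sum_w\epsilon_w\,r(w(k)). \tag{3}$$

It has a realization of the form (1). Indeed, each $w$ is a composition $\phi_s\circ\dots\circ\phi_1$ of the maps $k\mapsto k-1$ and $k\mapsto k-1-h(k-1)$. Put $y_{w,s}=r$, introduce coordinates $y_{w,j}$ for $1\le j<s$, and set
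$$y_{w,j}(k)=y_{w,j+1}(\phi_{j+1}(k)),\qquad r(k)=\frac1M\sum_w\epsilon_w\,y_{w,1}(\phi_1(k)),$$
where $s$ and the $\phi_j$ depend on $w$. Maps of the first kind give entries of $A$, and maps of the second kind give entries of $A_d$. The pair is rational and nonexpansive.

Let $H=\max_w(a_{q+1}+qh_2)\le Ch_2$. For $k\ge H$, every solution satisfies (3), and every coordinate of $x(k)$ equals a value of $r$ on $[k-H,k]$.

**Step 2: choice of the probes.** Take the clauses of Lemma 3, with $V$ variables and maximal length $Q$. Fix $p\ge\max\{14V,QK\}$ and put $P=2p$. Classify the residues modulo $p$ as follows:

- $u_v=3v-1$, for $1\le v\le V$, are *data slots*;
- $3,6,\dots,3V$ and $7V$ are *1-slots*;
- all the others are *0-slots*.

The last two kinds are *fixed slots*, with prescribed values $1$ and $0$. Each data slot is preceded by a 0-slot and followed by a 1-slot.

For each $1\le m<p$ there is a 0-slot $\zeta_m\in[0,p)$ such that $\zeta_m-m$ is a 1-slot. Take $\zeta_m\equiv3+m$ if this is a 0-slot. Otherwise $m$ is congruent to an element of $\{-1\}\cup[1,3V-3]\cup\{7V-3\}$, and $\zeta_m\equiv7V+m$ works.

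The probes are listed in Table I.

**Table I. The probes**

| Probe | $\epsilon_w$ | $q$ | $a_j$ for $j\le q$ | $a_{q+1}$ | Target |
|---|---|---|---|---|---|
| Shift | $-$ | $0$ | none | $p$ | $0$ |
| Test, for each $e$-slot $u\in[0,P)$ | $+$ | $1$ | $P-u$ | $P-e$ | $e$ |
| Each positive clause | $+$ | $q$ | $Pc_j-u_{v_j}$ | $Pc_q-1$ | $1$ |
| Each negative clause | $+$ | $q$ | $Pc_j-u_{v_j}-j+1$ | $Pc_q-q+1$ | $q-1$ |
| Separator, for each $1\le s<p$ | $+$ | $p-s$ | $Pj-\zeta_{s+j-1}$ | $Pq$ | $0$ |
| Its twin | $-$ | $p-s$ | $Pj-\zeta_{s+j-1}+s$ | $Pq+s$ | $q$ |

Write $\delta(k)=h(k)-h_1\ge0$ and $s_j=\sum_{l\le j}\delta(k_l)$. A probe is *on target* if $s_q$ equals its target.

For the rest of this step let $h_1=PN$. A probe that is on target ends at $k-\Delta_w$, where $\Delta_w=a_{q+1}+qPN+\text{target}$. By Table I,

$$\Delta_w\in p\mathbb Z,\qquad(-1)^{\Delta_w/p}=\epsilon_w. \tag{4}$$

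Given an origin $k_0$, call the time $k_0+Pi+u$, with $0\le u<P$, *slot $u$ of cell $i$*. The delay sequence *spells* bits: $b_v(i)=1$ exactly when $\delta=1$ in slot $u_v$ of cell $i$.

Start a clause probe at $k_0+Pi$. Its $j$th reading time is the slot of the $j$th bit in (2), displaced by $-s_{j-1}$ for a positive clause and by $j-1-s_{j-1}$ for a negative clause. We record three observations about probes started at $k_0+Pi$.

**(O1)** *If a clause probe is on target, its clause holds at anchor $i$.* For a positive clause, the first nonzero reading equals $1$ and is taken at an undisplaced slot. For a negative clause, if all its bits were $1$, the probe would read exactly their slots and obtain $s_q=q$.

**(O2)** *Suppose $\delta\in\{0,1\}$ and the fixed slots have their prescribed values. If a clause holds at anchor $i$, its probe is on target.* A positive probe reads data slots up to its first $1$, and afterwards only 0-slots. A negative probe reads data slots up to its first $0$, and afterwards only 1-slots.

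**(O3)** *All separators and twins are on target if the fixed slots have their prescribed values in the cells $i-j-(j-1)N$ and $i-j-(j-1)N-1$, for $1\le j<p$.* By induction on $j$, with $m=s+j-1$, the separator reads the 0-slot $\zeta_m$ and its twin reads the 1-slot $\zeta_m-m$.

**Step 3: proof of (a).** Take bits satisfying the clauses everywhere. Give the fixed slots their prescribed values, and set
$$\delta(Pi+u_v)=\delta(Pi+p+u_v)=b_v(i).$$
Both origins $0$ and $p$ spell these bits. By (O2) and (O3), every probe started in $p\mathbb Z$ is on target.

For $k\le0$, set $r(k)=(-1)^{k/p}$ on $p\mathbb Z$ and $r(k)=0$ elsewhere. Initialize the other coordinates by the relations of Step 1. Then (3) holds for all $k\ge1$. By (4) and induction, $r(k)=(-1)^{k/p}$ on all of $p\mathbb Z$. This solution does not tend to zero.

**Step 4: good times.** From now on consider any solution with $\|x_0\|\le1$. For $\sigma=\pm1$ put $g(k,\sigma)=1-\sigma r(k)\ge0$. By (3),

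$$g(k,\sigma)=\frac1M\sum_wg(w(k),\epsilon_w\sigma),\qquad k\ge H. \tag{5}$$

Call $(k,\sigma)$ *$t$-good* if $k\ge tH$ and $g(k,\sigma)<M^{-t}$. Then:

**(G1)** If $(k,\sigma)$ is $t$-good and $t\ge1$, every $(w(k),\epsilon_w\sigma)$ is $(t-1)$-good. In particular, two shifts show that $(k-P,\sigma)$ is $(t-2)$-good when $t\ge2$.

**(G2)** Two distinct 1-good times with the same sign are more than $p$ apart.

The first claim follows from (5). For the second, suppose $(k,\sigma)$ and $(k-s,\sigma)$ are 1-good, with $1\le s\le p$. If $s<p$, separator $s$ started at $k-s$ and its twin started at $k$ end at the same time. By (G1), $r$ is both positive and negative there. If $s=p$, the shift gives the same contradiction at $k-p$.

To prove stability, it suffices to find $t$ such that no solution has a $t$-good time. Then $|r(k)|\le1-M^{-t}$ for $k\ge tH$, so the history norm contracts by this factor every $(t+1)H+h_2$ steps.

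**Step 5: stability on $[PN,PN+K]$.** Suppose $L(N)<\infty$, and put $R=L(N)+1+CN$ with $C$ from Lemma 3. The clauses cannot hold at $R$ consecutive anchors.

Let $c_*$ be the maximum of $p$ and all clause offsets. Suppose $(k_0,\sigma)$ is $t$-good with $t=2(R+c_*+QN)+2$. By (G1), the pairs $(k_0-cP,\sigma)$ with $0\le c\le R+c_*+QN$ are 2-good.

Start a clause probe at $k=k_0-cP$, with $0\le c<R$. Both $w(k)$ and $k-\Delta_w$ are 1-good with sign $\sigma$. They differ by at most $QK\le p$, so they coincide by (G2). The probe is therefore on target. By (O1), the clauses hold at $R$ consecutive anchors, a contradiction. This proves the first part of (b).

**Step 6: intervals of width one.** Let the interval be $[h,h+1]$, and let $(k,\sigma)$ be $t$-good with $t\ge2$. Put $m=k-P-h$. Tests of 0-slots end in $\{m-1,m\}$, and tests of 1-slots end in $\{m,m+1\}$. By (G1) and (G2) all tests end at the same time, which must be $m$. Thus:

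**(G3)** With origin $k$, the fixed slots in $[k-P,k)$ have their prescribed values, and $(k-P-h,\sigma)$ is $(t-1)$-good.

If $P\nmid h$, the time $k-P-h$ is at a distance between $1$ and $p$ from some $k-cP$ with $0\le c\le h/P+2$. For $t\ge2h/P+6$ both times are 1-good with sign $\sigma$, contrary to (G2). This proves (c).

Now let $h=PN$ and $t_0=3c_*+2$. Note that $t_0$ does not depend on $N$. We claim:

**(G4)** If $(k,\sigma)$ is $t_0$-good, every probe started at $k$ is on target.

By (G1) and (G3), the times
$$k-P\big(j(N+1)+c\big),\qquad 0\le j,c\le c_*,$$
are 2-good with sign $\sigma$. By (G3), the cell preceding each of them has the prescribed fixed slots. This settles the tests and, by (O3), the separators and twins. For a clause probe, $k-\Delta_w$ is the listed time with $j=q$ and $c=c_q-q$. Hence (G2) gives $w(k)=k-\Delta_w$, as in Step 5.

**Step 7: the half-life.** Keep the interval $[PN,PN+1]$ and suppose $L(N)<\infty$. Fix a time $k_0$, and choose $\sigma_0$ with $\sigma_0r(k_0)=|r(k_0)|$. On the lattice $k_0+p\mathbb Z$ put $\sigma(k)=\sigma_0(-1)^{(k_0-k)/p}$. For lattice points $k\ge0$ define
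$$f(k)=\min\{g(k,\sigma(k)),\eta\},\qquad\eta=M^{-t_0}.$$
We have

$$f(k)\ge\frac1M\sum_wf(k-\Delta_w),\qquad k\ge t_0H. \tag{6}$$

This is trivial if $f(k)=\eta$. Otherwise it follows from (G4), (4) and (5).

Let $B$ be the set of lattice points $k$ for which $(k,\sigma(k))$ is not $t_0$-good. By (G4) and (O1), $B$ meets every set of $\Lambda=2R$ consecutive lattice points.

Run a random walk from $k_0$ that subtracts $\Delta_w$ at each step, with the probes $w$ independent and uniform. Let $Y$ be its position just after the $J$th step that is not a shift. Then $Y=k_0-pG-Z$, where $G$ counts the shifts and $Z$ is independent of $G$. The variable $G$ is negative binomial, hence unimodal. Its largest atom is at most $C/\sqrt J$ by the local limit theorem [19]. Choose $J\le C\Lambda^2$ so that this atom is at most $1/(4\Lambda)$.

On each side of the mode of $G$, split the integers into intervals of length $\Lambda$. Any point of such an interval has at least $1/\Lambda$ times the mass of the next interval outward. The two central intervals together have mass at most $1/2$. A set meeting every interval therefore has mass at least $1/(2\Lambda)$. Conditioning on $Z$ gives
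$$\Pr(Y\in B)\ge\frac1{2\Lambda}.$$

Moreover, $\mathbb E(k_0-Y)\le J(H+p)$. If $k_0\ge t_0H+4\Lambda J(H+p)$, Markov's inequality gives $\Pr(Y<t_0H)\le1/(4\Lambda)$. So, with probability at least $1/(4\Lambda)$, we have $Y\ge t_0H$ and $f(Y)=\eta$.

By (6), $f$ along the walk, stopped on falling below $t_0H$, is a bounded nonnegative supermartingale. The walk is decreasing, so optional stopping yields
$$1-|r(k_0)|\ge f(k_0)\ge\frac{\eta}{4\Lambda}.$$
Since $H\le CN$, the history norm contracts by the factor $1-\eta/(4\Lambda)$ every $CN\Lambda^3$ steps. Hence $T(PN,PN+1)\le CN\Lambda^4\le C(L(N)+N)^5$. ∎

**Remark 2.** The number $N$ does not occur in Table I. This is why one pair of matrices serves for all delay bounds.

## IV. Stability of a fixed system with time-varying delay

### A. Complexity of stability conditions

Lemma 2 involves the divisors of $N$, so we need codes that do not divide one another.

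**Lemma 5.** There is an injection $\xi\mapsto N(\xi)$ from binary strings to positive integers, computable and invertible in polynomial time, such that no code divides another. For strings of length $\ell\to\infty$, we have $N(\xi)=2^{\ell+o(\ell)}$ and $N(\xi)/2^\ell\to\infty$.

*Proof.* Let $j$ be the least positive integer with $j^2>\ell$, and let $\pi_j$ be the $j$th prime. Let $m$ be the integer whose $j^2$ binary digits are $\xi$, then $1$, then zeros. Put
$$N(\xi)=\pi_j\big(1+\pi_j!\,(2^{j^2}+m)\big).$$
The size estimates follow from $\pi_j=O(j\log j)$. To recognize and decode a code $N$, try each $j\le\sqrt{\log_2N}$.

Two codes with the same $j$ have ratio less than two. Codes increase with $j$, and the least prime factor of $N(\xi)$ is $\pi_j$. These three facts exclude divisibility. ∎

**Theorem 1.** For every integer $K\ge1$ there is a nonexpansive rational pair $(A,A_d)$ with the following properties.

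1. Deciding from $(h_1,h_2)$ whether (1) is stable on $[h_1,h_2]$ is EXPSPACE-complete.
2. Every set $X$ such that
$$\{h:\text{stable on }[h,h+K]\}\subset X\subset\{h:\text{stable on }[h,h+1]\} \tag{7}$$
is EXPSPACE-hard. It cannot be recognized, even nondeterministically, in space $O(h^\alpha)$ for any $\alpha<1$.

*Proof.* Membership in EXPSPACE follows from Lemma 1 and (F1). It remains to prove the second statement.

Choose an EXPSPACE-complete language
$$\mathcal L\in\mathrm{NSPACE}(2^\ell)\setminus\mathrm{NSPACE}(2^\ell/\ell).$$
For instance, take the disjoint union of a padded complete language and a language supplied by (F1).

On $d$ blank cells, let $\mathcal M$ compute $d$ in binary, which takes $O(d\log d)$ steps. It rejects unless $d=N(\xi)$ for some $\xi$, and then runs the recognizer of $\mathcal L$ on $\xi$. If $\xi\in\mathcal L$ has length $\ell$, this last stage has an accepting run using $O(2^\ell)=o(d)$ cells and $2^{o(d)}$ steps. So, for $\tau(d)=2^d$, the set $S$ of Lemma 2 consists of the codes of all but finitely many strings in $\mathcal L$.

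Apply Lemmas 2 and 4, and put $h=PN(\xi)$ for a sufficiently long string $\xi$. If $\xi\in\mathcal L$, the system is not stable on $[h,h+1]$. If $\xi\notin\mathcal L$, no divisor of $N(\xi)$ lies in $S$, and the system is stable on $[h,h+K]$. Therefore
$$\xi\notin\mathcal L\iff PN(\xi)\in X.$$
Since EXPSPACE is closed under complement, $X$ is EXPSPACE-hard.

If $X$ were recognizable in space $O(h^\alpha)$, the complement of $\mathcal L$ would be recognizable in space $2^{\alpha\ell+o(\ell)}$. By (F1), $\mathcal L$ would belong to $\mathrm{NSPACE}(2^\ell/\ell)$, a contradiction. ∎

**Remark 3.** By Lemma 1, the exponent one is sharp for nondeterministic space. By Remark 1, allowing a single step of variation raises the required memory exponentially. Condition (7) also shows that, given $h_1$, the largest admissible $h_2$ is EXPSPACE-hard to approximate with additive error less than $K/2$.

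A *matrix inequality criterion with $\nu(h)$ decision variables* is an algorithm that, given $h$, prints finitely many strict or nonstrict symmetric matrix inequalities. Their entries are integer polynomials of degree at most two in $\nu(h)$ real unknowns. The algorithm may use work space $(\nu(h)+\log h)^{O(1)}$, the output not being counted.

For fixed rational matrices, this covers conditions such as those of [1], whose coefficients are rational functions of the delay bounds. It also allows bilinear inequalities, and inequalities whose number and order grow polynomially with $h$.

**Corollary 1.** Take the pair of Theorem 1 and a matrix inequality criterion whose set of feasible $h$ satisfies (7), as it does if the criterion is exact on $[h,h+1]$. Then there is $c>0$ such that $\nu(h)\ge h^c$ for infinitely many $h$.

*Proof.* Put $s=\nu(h)+\log h$. The output of the criterion has length $2^{s^{O(1)}}$. A symmetric matrix $F$ is positive definite (semidefinite) exactly when all coefficients of $\det(\lambda I+F)$ are positive (nonnegative). These coefficients are polynomials in the unknowns whose degree, number of monomials and bit length are $2^{s^{O(1)}}$. By (F2), they can be computed in space $s^{O(1)}$.

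By (F3) and (F2), feasibility can then be decided in space $O(s^\kappa)$ for some constant $\kappa$, recomputing intermediate bits when they are needed. Take $c=1/(2\kappa)$. If $\nu(h)<h^c$ for all large $h$, this space is $O(h^{1/2})$, contrary to Theorem 1. ∎

The stable cases in Theorem 1 may decay very slowly. The next result removes this feature.

**Theorem 2.** There is a nonexpansive rational pair $(A,A_d)$ for which every set $X$ with
$$\{h:T(h,h+1)\le h^{16}\}\subset X\subset\{h:\text{stable on }[h,h+1]\}$$
is coNEXP-hard. The set on the left is coNEXP-complete.

*Proof.* By padding, choose a NEXP-complete language $\mathcal L$ accepted by a one-tape nondeterministic machine in time $O(2^\ell)$. Define $\mathcal M$ as in Theorem 1. It now takes $O(d\log d)$ steps, so Lemma 2 applies with $\tau(d)=d^2$. Apply Lemma 4 and put $h=PN$, where $N=N(\xi)$ and $\xi$ is sufficiently long.

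If $\xi\in\mathcal L$, the system is not stable on $[h,h+1]$. Otherwise $L(N)\le6N^3$, and $T(h,h+1)\le CN^{15}\le h^{16}$. This proves hardness.

Finally, $T(h,h+1)>h^{16}$ exactly when some product of $h^{16}$ lifted matrices has norm greater than $1/2$. Such a product can be guessed and evaluated in time polynomial in $h$. ∎

Call the system *$\varepsilon$-robustly stable* if it remains stable under every perturbation of $[A\ \ A_d]$ of norm at most $\varepsilon$. A test has *conservatism $\varepsilon$* if it accepts only stable cases and accepts all $\varepsilon$-robustly stable ones.

**Corollary 2.** Take the pair of Theorem 2 and the intervals $[h,h+1]$. If a test with input $(h,\varepsilon)$ and conservatism $\varepsilon$ runs in time polynomial in $h$ and $1/\varepsilon$, then EXP = NEXP. If it only has certificates of acceptance that can be checked in such time, then NEXP = coNEXP.

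*Proof.* Suppose $T=T(h,h+1)\le h^{16}$, and put $\varepsilon=1/(3h^{16})$. A perturbation of norm at most $\varepsilon$ changes a product of $T$ lifted matrices by at most
$$(1+\varepsilon)^T-1\le e^{1/3}-1<\tfrac12.$$
The system is therefore $\varepsilon$-robustly stable. By Theorem 2, the set of $h$ accepted with this $\varepsilon$ is coNEXP-hard. It belongs to EXP under the first hypothesis and to NEXP under the second. ∎

**Remark 4.** Our pairs are nonexpansive, so failure of stability means a bounded solution that does not decay. Multiplying both matrices by any $\gamma>1$ turns the solution of Step 3 into an exponentially growing one, because its entries of modulus one are formed without cancellation from entries of modulus one. Thus Theorem 2 also expresses the difficulty of approximating a gain margin. The order $n$ is large and has not been optimized. We make no claim about typical systems, or about a margin that stays fixed as $h$ grows.

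### B. Examples

**Example 1.** Let $\mathcal M$ test by trial division whether $d$ is composite, handling small $d$ in its finite control, and take $\tau(d)=2^d$. Lemmas 2 and 4 give a fixed system that fails to be stable on $[h,h+1]$ exactly when $h$ is $P$ times a composite number. For $N\ge2$, its stability on $[PN,PN+1]$ is a primality test.

**Example 2.** Let $\mathcal M$ accept at once for every $d\ge2$ and reject $d=1$. Take $\tau(d)=2^d$, and let $N$ be prime. The resulting system is not stable on $[PN,PN+1]$. Nevertheless, all solutions decay under every periodic delay in this interval whose period $\Pi$ is less than $N2^N$.

Indeed, the bits spelled by such a delay have period $\Pi$. By the proof of Lemma 2, a sequence obeying the rule on a sufficiently long interval has blocks of length $N$ and a clock of period $2^N$. Any period of that sequence is a multiple of $N2^N$. Hence the spelled bits cannot satisfy the clauses on long intervals, and Step 5 of Lemma 4 gives contraction. Simulations with periodic delays can therefore miss the loss of stability until the period is exponential in the delay.

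## V. Conclusion

For one fixed linear system, asymptotic stability under a delay taking two adjacent values is EXPSPACE-complete as a function of the delay bound. No refinement of summation inequalities or functionals can therefore give an exact general matrix inequality criterion, generated in small work space, with a delay-independent number of decision variables. Unless EXP = NEXP, no general method reaches conservatism $\varepsilon$ in time polynomial in $h$ and $1/\varepsilon$. Whether the same holds for a fixed system of small order, or with $A_d$ of rank one, is not settled here.
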